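# The Sharp Threshold for Rank Determination in Tensor Factor Models with Many Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory for the number of factors in tensor time series keeps the ranks small, although in applications they can be a sizeable fraction of the dimensions. This paper finds the exact signal strength at which a rank can be determined when it may be as large as a fraction $\rho$ of its dimension. In units of the classical detection threshold, the critical strength is $\{\rho^{1/3}+(1-\rho)^{1/3}\}^{3/2}$ for $\rho\le 1/2$, and $2$ for $\rho\ge1/2$. Above it, a polynomial-time estimator returns the exact rank with probability tending to one. Below it, every estimator errs in the worst case by a power of the dimension, with probability tending to one. The lower bound rests on a converse to the exact separation theorem for sample covariance matrices. The results include the spiked covariance model with $p/n\to\gamma^2<1$, where an unrestricted number of spikes raises the critical population eigenvalue from $1+\gamma$ to $(1+\gamma)/(1-\gamma)$.

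## 1 Introduction

Factor models describe a large collection of time series through a smaller number of latent ones. For tensor observations, Chen, Yang and Zhang (2022) introduced the model
$$\mathcal X_t=\mathcal M_t+\mathcal E_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad t=1,\dots,T,\tag{1}$$
where $A_k$ is a $d_k\times r_k$ loading matrix and the noise is white in time. The ranks $r_k$ have to be chosen before the model can be fitted.

For vector series, the standard tools are information criteria (Bai and Ng, 2002) and eigenvalue ratios (Lam and Yao, 2012; Ahn and Horenstein, 2013). Han, Chen and Zhang (2022) developed both for model (1), using lagged cross moments and the iterative projections of Han, Chen, Yang and Zhang (2024). Chen and Lam (2024) proposed a method based on pre-averaging. These papers give sufficient conditions for consistency when the ranks are fixed or grow slowly.

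Practice often lies outside that regime. Han, Chen and Zhang prove consistency for a bounded search range, but suggest searching up to half the dimension. Their simulations include rank 5 in dimension 20, and their data analysis selects rank 2 or 3 in dimension 10.

For a bounded number of factors, the limits of the problem are well understood. A factor creates an outlying sample eigenvalue only above the threshold of Baik, Ben Arous and Péché (2005). Below it, no test detects the factor consistently (Onatski, Moreira and Hallin, 2014). Li, Wang and Yao (2017) found the eigenvalue transition for lagged autocovariances. Jung, Chung and Lee (2020) studied tests between small ranks below the threshold.

Less is known when the number of factors is proportional to the dimension. Silverstein and Combettes (1992) determined when the limiting spectrum splits into a noise cluster and a signal cluster. Bai and Silverstein (1999) proved that the clusters then contain exactly the right numbers of eigenvalues. To our knowledge, it has remained open whether some other method can find the rank when the clusters merge. The answer is not evident, because smooth functions of the whole spectrum have fluctuations of order one and respond to a single factor. The usual second moment argument does not apply, since both hypotheses are far from pure noise.

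In this paper we show that, in the minimax sense, the splitting condition is necessary for every method. We then obtain the sharp threshold for model (1), both for contemporaneous moments with spherical noise and for lagged moments with noise of unknown covariance. In the second case the converse needs a larger sample size.

The lower bound adds the noise gradually and drives the spectra of two models by the same Brownian motions. This coupling, and the use of Nash's argument to smooth the difference, come from work on universality by Erdős and Yau (2015) and Bourgade, Erdős, Yau and Yin (2016). Here they are used to prove contiguity. The least favourable spectra are built by duality with approximation, in the spirit of Wu and Yang (2019) and Polyanskiy and Wu (2019). The estimator combines unbiased estimates of traces of powers, as in Kong and Valiant (2017) and Thépaut and Verzelen (2021), with a variance bound that is sharp enough to reach the threshold.

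Section 2 treats a general semipositive definite matrix and the spiked covariance model. Section 3 constructs the estimator for tensor factor models, and Section 4 gives its properties and the matching lower bound. Section 5 discusses what remains open. Proofs are in Appendix A, and the cited results that they use are stated in Appendix B.

## 2 Order determination for semipositive definite matrices of large rank

Let $W$ be a $p\times p$ semipositive definite matrix of rank $r\le\rho p$, whose nonzero eigenvalues are at least $\theta$. For $0<\rho\le1$ and $0\le\gamma<1$, define $\theta_*(\rho,\gamma)$ as the solution $\theta$ of
$$\max_{0\le u\le\rho}\big\{(1-u)^{1/3}+u^{1/3}(1+\gamma\theta)^{2/3}\big\}=\theta^{2/3}.\tag{2}$$
After division by $\theta^{2/3}$, the left side decreases strictly from infinity to $(\rho\gamma^2)^{1/3}<1$. Hence the solution is unique and is continuous in $(\rho,\gamma)$. Two special cases are
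$$\theta_*(\rho,0)=\{\bar\rho^{1/3}+(1-\bar\rho)^{1/3}\}^{3/2}\ \text{ with }\bar\rho=\min(\rho,\tfrac12),\qquad\theta_*(1,\gamma)=\frac2{1-\gamma}.$$

Suppose that $Y_1,\dots,Y_B$ are independent symmetric matrices with mean $W$. For a polynomial $f(x)=\sum_{j=0}^Dc_jx^j$ with $D\le B$, put
$$\widehat F=c_0p+\sum_{j=1}^D\frac{c_j}{(B)_j}\sum_{b_1,\dots,b_j\text{ distinct}}\operatorname{tr}(Y_{b_1}\cdots Y_{b_j}),\tag{3}$$
where $(B)_j=B(B-1)\cdots(B-j+1)$. This is an unbiased estimator of $\operatorname{tr}f(W)$. We call the integer nearest to $\widehat F$ the *polynomial trace estimator* (PT).

**Proposition 1.** *Fix $\rho,\gamma,\theta,L$ with $\theta_*(\rho,\gamma)<\theta\le L$. There are a polynomial $f$ and an integer $B=O(\log p)$, depending only on these constants and $p$, with the following property. Suppose that $r\le\rho p$, that the nonzero eigenvalues of $W$ lie in $[\theta,L]$, and that for all symmetric $A$ and all $b$,*
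$$\operatorname{Var}\operatorname{tr}(AY_b)\le\frac{2B}p\operatorname{tr}(A\Omega A\Omega),\qquad\Omega=I+\gamma W.\tag{4}$$
*Then $\mathbb E(\widehat F-r)^2=O(p^{-2})$, uniformly over such distributions.*

**Remark 1** (Computation). For $\mathcal B\subset\{1,\dots,B\}$, let $\Pi_{\mathcal B}$ be the sum of the products of $(Y_b)_{b\in\mathcal B}$ over all orderings. Then $\Pi_{\mathcal B}=\sum_{b\in\mathcal B}\Pi_{\mathcal B\setminus\{b\}}Y_b$. So (3) takes at most $B2^B=p^{O(1)}$ matrix multiplications.

We next turn to the converse. Let $\gamma_n=\sqrt{p/n}$. For $\boldsymbol\theta\in[0,\infty)^p$, let $\mathsf P_{\boldsymbol\theta}$ be the law of $n$ vectors that are independent $N(0,I+\gamma_nO\operatorname{diag}(\boldsymbol\theta)O^\top)$ given a Haar orthogonal matrix $O$. Define
$$J_{\boldsymbol\theta}(w)=\frac1p\sum_{i=1}^p\frac{(1+\gamma_n\theta_i)^2}{|w-\theta_i|^2},\qquad w\in\mathbb C.$$
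Real points with $J_{\boldsymbol\theta}(w)<1$ correspond to points outside the limiting sample spectrum. Condition (a) below is thus a quantitative form of the statement that this spectrum is a single interval.

**Theorem 1.** *Let $p\to\infty$ with $\limsup\gamma_n<1$, and fix $\varepsilon,\ell,L>0$. Let $\boldsymbol\theta,\tilde{\boldsymbol\theta}\in[0,\ell]^p$ differ in at most $p^{1-\varepsilon}$ coordinates, and put $\mathcal D=\{w:\min(J_{\boldsymbol\theta}(w),J_{\tilde{\boldsymbol\theta}}(w))\ge1+\varepsilon\}$. Suppose that*

*(a) $\mathcal D$ contains the rectangle $\mathcal R_\varepsilon=\{w:-\varepsilon\le\operatorname{Re}w\le\ell+\varepsilon,\ |\operatorname{Im}w|\le\varepsilon\}$;*

*(b) $\big|\sum_i(w-\theta_i)^{-1}-\sum_i(w-\tilde\theta_i)^{-1}\big|\le L$ for all $w\notin\mathcal D$.*

*Then $\mathsf P_{\boldsymbol\theta}$ and $\mathsf P_{\tilde{\boldsymbol\theta}}$ are mutually contiguous.*

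Given (a), condition (b) is automatic when boundedly many coordinates differ. In particular, ranks $r$ and $r+1$ cannot be distinguished consistently when the spectrum has one cluster. Condition (b) also permits much larger changes of rank, which leads to the following all-or-nothing transition.

**Theorem 2.** *Let $p\to\infty$ and $\gamma_n\to\gamma\in[0,1)$. Fix $\rho\in(0,1]$ and $0<\theta<L$. Observe $n$ independent $N(0,I+\gamma_nW)$ vectors, where $W$ ranges over the symmetric matrices of rank $r\le\rho p$ with nonzero eigenvalues in $[\theta,L]$.*

*(i) If $\theta>\theta_*(\rho,\gamma)$, a PT estimator satisfies $\inf_W\mathbb P_W(\hat r=r)\to1$.*

*(ii) If $\theta<\theta_*(\rho,\gamma)$, there is $\omega>0$ such that $\sup_{\hat r}\inf_W\mathbb P_W(|\hat r-r|\le p^\omega)\to0$. The supremum is over all estimators.*

**Remark 2** (Exact separation). For a fixed fraction $u$ of equal spikes, the equality in (2) is the splitting boundary of Silverstein and Combettes (1992). For $\gamma>0$, part (i) is therefore what exact separation leads one to expect, and the main new content is part (ii). At $\rho=1$, the critical population eigenvalue is $1+\gamma\theta_*=(1+\gamma)/(1-\gamma)$.

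## 3 Order determination for tensor factor models

### 3.1 The model

Consider (1) with $K$ fixed. Write $d=\prod_jd_j$, let $\operatorname{mat}_j$ be the mode-$j$ unfolding, and let $\operatorname{sym}A=(A+A^\top)/2$. The signal may be stationary, or periodically stationary with a fixed period. For a lag $h\in\{0,1\}$, define
$$W_j=\operatorname{sym}\,\mathbb E\{\operatorname{mat}_j(\mathcal M_t)\operatorname{mat}_j(\mathcal M_{t+h})^\top\},$$
averaged over one period. For $h=1$, this is the symmetric part of the population TIPUP matrix of Chen, Yang and Zhang (2022). We take (1) to be minimal, so that the columns of $A_j$ form a basis of the span of the mode-$j$ fibres of the signal.

Fix the mode $k$ whose rank is wanted. Some other modes may be strong enough for their loading spaces to be estimated first. Let $\mathcal S$ be the set of these modes, possibly empty. For $j\in\mathcal S$, let $q_j\le d_j$ be a known upper bound on $r_j$. For the remaining modes put $q_j=d_j$. Define
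$$q=\prod_{j\ne k}q_j,\qquad\lambda_{\rm c}=\sigma^2\sqrt{\frac{d_kq}{(1+h)T}},\tag{5}$$
where $\sigma^2$ is the noise level in Assumption I below.

### 3.2 The rank estimator

For matrices $Z_t$ with $q$ columns and a set $\mathcal T$ of consecutive times, let
$$\widehat W(\mathcal T)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\operatorname{sym}(Z_tZ_{t+h}^\top)-(1-h)\sigma^2qI.\tag{6}$$
Choose two segments of length $(\varepsilon+o(1))T$, followed by $B$ segments of equal length and total length $T'=(1-2\varepsilon-o(1))T$. Leave gaps of $\lceil\sqrt T\rceil+1$ between segments. Take all lengths to be multiples of $\lfloor\log\log T\rfloor!$, so that they are eventually multiples of the period.

**(I) Projection.** For $j\in\mathcal S$, compute (6) on the first segment from $\operatorname{mat}_j(\mathcal X_t)$, with $d/d_j$ in place of $q$. Let $V_j$ contain its leading $q_j$ eigenvectors. For the other modes $j\ne k$, put $V_j=I$. Set $V=\bigotimes_{j\ne k}V_j$ and $Z_t=\operatorname{mat}_k(\mathcal X_t)V$.

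**(II) Replication.** Compute (6) from $Z_t$ on each remaining segment and divide by $\lambda_{\rm c}\sqrt{T/T'}$. Call the results $Y_0,Y_1,\dots,Y_B$.

**(III) Rescaling.** Put $R=I+(Y_0+a_0I)/L_0$. Let $\hat r_k$ be the PT estimator computed from $R^{-1/2}Y_bR^{-1/2}$, $1\le b\le B$. If $R$ is not positive definite, put $\hat r_k=0$.

The constants $\varepsilon,a_0,L_0$ are specified in Appendix A.4 and depend only on $\rho$ and $\theta$. Step (III) preserves the rank and brings dominating factors down to a bounded level. No upper bound on factor strength is needed.

## 4 Assumptions and Asymptotic Properties

### 4.1 Assumptions and notation

Write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $|\cdot|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. Let $\lambda^+_{\min}$ be the smallest nonzero eigenvalue. Limits are taken along sequences of models in which $T$ and all $d_j$ diverge, $\log d=o(\sqrt T)$ and $d_k=o(qT)$.

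**Assumption I.** The $\mathcal E_t$ are independent centred Gaussian tensors, independent of the signal. If $h=1$, their covariances are unknown and satisfy $\operatorname{Cov}(\operatorname{vec}\mathcal E_t)\preceq\sigma^2I$. If $h=0$, they equal $\sigma^2I$. The number $\sigma$ is known.

**Assumption II.** The signal is a centred Gaussian process, and its $\beta$-mixing coefficients satisfy $\beta(\lceil\sqrt T\rceil)\log d\to0$.

**Assumption III.** For $j\in\mathcal S\cup\{k\}$, we have $W_j\succeq0$. There are a constant $\kappa$ and matrices $\Xi_j\succeq0$ of unit trace such that $d_j\|\Xi_j\|=o(T)$ and
$$\operatorname{Cov}\operatorname{vec}\big(\operatorname{mat}_j(\mathcal M_1),\dots,\operatorname{mat}_j(\mathcal M_T)\big)\preceq\kappa\,I_T\otimes\Xi_j\otimes W_j.$$

**Assumption IV.** For $j\in\mathcal S$, $\lambda^+_{\min}(W_j)/(\sigma^2\sqrt{d/T})\to\infty$.

For $h=1$, Assumption I allows the same contemporaneous correlation as in Han, Chen and Zhang (2022). Assumption III implies $\operatorname{rank}W_j=r_j$ and excludes signal cancellation.

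For example, let the core entries be independent AR(1) series with unit innovation variance and coefficients in a compact subset of $(0,1)$, as in their simulations. The covariance inequality then holds with $\Xi_j$ proportional to $A_{-j}A_{-j}^\top$, where $A_{-j}=\bigotimes_{i\ne j}A_i$. If $A_{-j}$ is well conditioned, the requirement on $\|\Xi_j\|$ becomes $d_j=o(T\prod_{i\ne j}r_i)$.

### 4.2 The sharp threshold

Fix $\rho\in(0,1]$ and $\theta>0$. Call a sequence of models *admissible* if it satisfies Assumptions I–IV and
$$r_k\le\rho d_k,\qquad\lambda^+_{\min}(W_k)\ge\theta\lambda_{\rm c}.$$
The ranks of modes outside $\mathcal S\cup\{k\}$ are unrestricted.

**Theorem 3.** *(i) If $\theta>\theta_*(\rho,0)$, the estimator of Section 3.2 runs in polynomial time and satisfies $\mathbb P(\hat r_k=r_k)\to1$ along every admissible sequence.*

*(ii) Let $\theta<\theta_*(\rho,0)$. Suppose that $d_jq_j=o(d_kqT)$ for $j\in\mathcal S$ and, if $h=1$, that $d_k^3=o(qT)$. Then there is $\omega>0$ such that every estimator satisfies $\mathbb P(|\hat r_k-r_k|\le d_k^{\omega})\to0$ along some admissible sequence.*

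**Remark 3** (The price of many factors). The threshold tends to 1 as $\rho\to0$, but it rises like $\rho^{1/3}$. By (5), the required sample size is proportional to its square.

| $\rho$ | 0.01 | 0.05 | 0.10 | 0.25 | $\ge0.5$ |
|---|---|---|---|---|---|
| $\theta_*(\rho,0)$ | 1.33 | 1.57 | 1.71 | 1.91 | 2 |
| sample size multiplier | 1.78 | 2.47 | 2.92 | 3.64 | 4 |

Allowing ranks up to half the dimension costs exactly a factor of four in sample size. Allowing larger ranks costs nothing more.

**Remark 4** (The value of projection). Projection on the strong modes lowers the critical eigenvalue by the factor $\prod_{j\in\mathcal S}(q_j/d_j)^{1/2}$. Part (ii) is proved with those loading spaces known. Further iteration therefore cannot lower the threshold.

**Remark 5** (Comparison with fixed-rank theory). If $\lambda^+_{\min}(W_k)\asymp d^{1-\delta_1}$, $\sigma\asymp1$ and $\mathcal S$ is empty, the threshold lies at $T\asymp d^{2\delta_1-1}$. This order appears among the sufficient conditions for TIPUP in Han, Chen and Zhang (2022). Theorem 3 supplies the constant, the converse and ranks up to the full dimension. The two sets of assumptions are not nested, since theirs allow non-Gaussian factors and autocovariances of either sign.

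## 5 Discussions

When the number of factors may be proportional to the dimension, exact rank determination is possible precisely when the least favourable spectrum splits. Once the clusters merge, no procedure can locate the rank to within a small power of the dimension.

Several questions remain. We have not determined the best exponent $\omega$, and the converse for lagged moments is proved only for $d_k^3=o(qT)$. Theorem 1 does not cover $p\ge n$ or spectra with several clusters. If several modes have restricted ranks and are near their thresholds together, each carries partial information about the others, and we expect the thresholds to be coupled. Finally, the degree of the PT polynomial grows as $\theta$ approaches $\theta_*$, and we make no claim about finite sample performance.

## Appendix A: Proofs

The letters $c,C$ denote positive constants that depend only on the fixed parameters. A GOE matrix is a centred symmetric Gaussian matrix $Z$ with $\mathbb EZ_{ij}Z_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$.

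### A.1 Proof of Theorem 1

Write $\gamma=\gamma_n$ in this subsection. Decreasing $\varepsilon$ preserves the hypotheses, so assume $\varepsilon\le1/4$. Fix a small $\delta>0$ with $(1-2\delta)^2(1+\varepsilon)>1$.

For $s\in[1-2\delta,1]$, put $t_i=s+\gamma\theta_i$ and $\Sigma=\operatorname{diag}(t_i)$. Let $X$ have $n$ independent $N(0,\Sigma)$ columns, and let $S=XX^\top/n$. Tildes mark the same objects for $\tilde{\boldsymbol\theta}$. Define
$$\psi(\alpha)=\alpha+\frac\alpha n\sum_i\frac{t_i}{\alpha-t_i}=\alpha+\frac{\operatorname{tr}\Sigma}n+\frac1n\sum_i\frac{t_i^2}{\alpha-t_i},\qquad J(\alpha)=\frac1n\sum_i\frac{t_i^2}{|\alpha-t_i|^2}.$$
Then $\operatorname{Im}\psi(\alpha)=(1-J(\alpha))\operatorname{Im}\alpha$, and $\psi'=1-J$ on the real line.

Write $\alpha=s+\gamma w$. We have $J(\alpha)\ge s^2J_{\boldsymbol\theta}(w)$ and $\psi(\alpha)=(1-\gamma^2)\alpha+\alpha^2(\gamma/p)\sum_i(w-\theta_i)^{-1}$. Condition (b) and the Cauchy–Schwarz inequality give, respectively,
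$$\min(J(\alpha),\tilde J(\alpha))\le1\ \Longrightarrow\ w\notin\mathcal D\ \text{ and }\ |\psi(\alpha)-\tilde\psi(\alpha)|\le L|\alpha|^2\gamma/p,\tag{7}$$
$$J(\alpha)\le1\ \Longrightarrow\ |\psi(\alpha)-\alpha|\le\gamma|\alpha|.\tag{8}$$

By (a), $J>1$ on $[s-\gamma\varepsilon,s+\gamma(\ell+\varepsilon)]$. It is monotone on each side of this interval, and $J(0)=\gamma^2<1$. So $J=1$ has exactly two real roots $0<a_-<a_+$. The first maximizes $\psi$ to the left of the interval, and the second minimizes $\psi$ to the right.

The equations $J(a_\pm)=1$ imply $a_-\ge s(1-\gamma)$ and $a_+\le(s+\gamma\ell)(1+\gamma)$. Put $e_\pm=\psi(a_\pm)/\gamma$. By (8) and the second expression for $\psi$,
$$c\le\gamma e_-\le\gamma e_+\le C,\qquad2\varepsilon\le e_+-e_-\le C.\tag{9}$$

Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $S/\gamma$, and put $g(\zeta)=\sum_a(y_a-\zeta)^{-1}$. Write $I_\eta=[e_--\eta,e_++\eta]$ and $\eta_0=p^{-\varepsilon/10}$.

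**Lemma 1.** *There is $c_1>0$ such that the following hold uniformly in $s$.*

*(i) With probability tending to one, all $y_a$ and $\tilde y_a$ lie in $I_{\eta_0}$.*

*(ii) With probability tending to one, $\operatorname{Im}g(x+i\eta)\ge cp\sqrt\eta$ for all $x\in I_{\eta_0}$ and $\eta\in[\eta_0,c_1]$.*

*(iii) Under any coupling, $\mathbb E|(g-\tilde g)(x+i\eta)|\le C\eta^{-7}$ for $x\in I_{c_1}$ and $\eta\in[\eta_0,c_1]$.*

*Proof.* For (i), apply Lemma 6 to $\mathcal Y=\{y:y^\top\Sigma^{-1}y=1\}$. With the Gaussian vectors $\mathbf g,\mathbf h$ of that lemma, put
$$\hat\psi(a)=\frac{a|\mathbf h|^2}n+\frac an\sum_i\frac{t_i\mathbf g_i^2}{a-t_i}.$$
On $\mathcal Y$ we have $1=|y|^2/a+y^\top(\Sigma^{-1}-a^{-1}I)y$. At $a=a_+$ the last matrix is positive definite, so Cauchy–Schwarz gives $\mathbf g^\top y+|y||\mathbf h|\le\{n\hat\psi(a_+)\}^{1/2}$.

At $a=a_-$ that matrix is negative definite. Bound $|\mathbf g^\top y|$ by Cauchy–Schwarz and use
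$$A_1B_1-A_2B_2\ge\{(A_1^2-A_2^2)(B_1^2-B_2^2)\}^{1/2}\qquad(A_1\ge A_2\ge0,\ B_1\ge B_2\ge0).$$
This gives $\mathbf g^\top y+|y||\mathbf h|\ge\{n\hat\psi(a_-)\}^{1/2}$ whenever $\hat\psi(a_-)>0$.

The mean of $\hat\psi(a_\pm)$ is $\gamma e_\pm$. Since $|a_\pm-t_i|\ge\gamma\varepsilon$, its standard deviation is at most $C/\sqrt n=o(\gamma\eta_0)$. This proves (i) for the $y_a$. The same points $a_\pm$ work for the $\tilde y_a$, because the means change by only $O(\gamma/p)$ by (7).

For (ii) and (iii), we derive an approximate Marchenko–Pastur equation. Take $c_1\le\varepsilon$ small. Let $z=\gamma(x+i\eta)$ with $x\in I_{c_1}$ and $\eta\in[\eta_0,c_1]$, so that $c\le|z|\le C$. Put $G=(S-z)^{-1}$. Both $\|G\|$ and $\|SG\|$ are at most $C/(\gamma\eta)$. Since $g=\gamma\operatorname{tr}G$ and $\nabla_X\operatorname{tr}G=-2G^2X/n$, the Gaussian Poincaré inequality gives
$$\operatorname{Var}g(x+i\eta)\le C\eta^{-4}.\tag{10}$$

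Let $b=1-n^{-1}\operatorname{tr}(SG)$ and $\bar b=\mathbb Eb$. Gaussian integration by parts yields $\mathbb ESG=\mathbb E(b\Sigma G)-n^{-1}\mathbb E(\Sigma GSG)$. As $SG=I+zG$, we obtain
$$(\bar b\Sigma-z)\mathbb EG=I+\mathsf R,\qquad\mathsf R=n^{-1}\mathbb E(\Sigma GSG)-\mathbb E\{(b-\bar b)\Sigma G\}.\tag{11}$$
By (10), $\|\mathsf R\|\le C/(p\eta^3)$.

The function $-\bar b/z$ is the Stieltjes transform of the expected spectral distribution of $X^\top X/n$, whose mean and variance are $O(\gamma^2)$. By Lemma 7, $\alpha=z/\bar b$ satisfies $\operatorname{Im}\alpha\ge\gamma\eta$ and $|\alpha|\le C/\eta$. Insert (11) into $\bar b=1-\gamma^2-(z/n)\operatorname{tr}\mathbb EG$ and multiply by $\alpha$. This gives
$$|z-\psi(\alpha)|=\frac{|\alpha|^2}n\big|\operatorname{tr}\{(\Sigma-\alpha)^{-1}\mathsf R\}\big|\le\frac{C\gamma}{p\eta^6}=o(\gamma\eta).\tag{12}$$
Hence $\operatorname{Im}\psi(\alpha)\ge\gamma\eta/2$ and $J(\alpha)<1$. By (8), $c\le|\alpha|\le C$ and $\operatorname{Im}\alpha\le C\gamma$, so that $1-J(\alpha)\ge c\eta$. The definition of $\alpha$ also gives
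$$\mathbb Eg(x+i\eta)=\gamma\{-n/\alpha+(n-p)/z\}.\tag{13}$$

To prove (ii), suppose first that $e_-+\eta\le x\le e_+-\eta$. By (7) and (a), the point $w=(\alpha-s)/\gamma$ lies outside $\mathcal R_\varepsilon$. If $\operatorname{Re}w>\ell+\varepsilon$, the second expression for $\psi$ gives
$$\operatorname{Re}\psi(\alpha)\ge\psi(\operatorname{Re}\alpha)-C\gamma(\operatorname{Im}w)^2\ge\gamma e_+-C\gamma(\operatorname{Im}w)^2.$$
With (12), this forces $\operatorname{Im}w\ge c\sqrt\eta$. The case $\operatorname{Re}w<-\varepsilon$ is symmetric, and in the remaining case $\operatorname{Im}w>\varepsilon$. Thus (13) gives $\operatorname{Im}\mathbb Eg\ge p(c\sqrt\eta-C\eta)$, which is at least a constant times $p\sqrt\eta$ if $c_1$ is small.

Apply (10) and Chebyshev's inequality at the values $\eta=2^j\eta_0\le c_1$ and on an $\eta$-grid of such $x$. The total failure probability is $O(p^{-2}\eta_0^{-6})=o(1)$. The Poisson kernel changes by a bounded factor when $x$ moves by $O(\eta)$ or $\eta$ is doubled. This proves (ii).

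For (iii), apply (12) to the second model and then use (7). We get $|z-\psi(\tilde\alpha)|\le C\gamma/(p\eta^6)$, and hence $J(\tilde\alpha)<1$. By Cauchy–Schwarz,
$$|\psi(\alpha)-\psi(\tilde\alpha)|\ge|\alpha-\tilde\alpha|\big\{1-\sqrt{J(\alpha)J(\tilde\alpha)}\big\}\ge c\eta|\alpha-\tilde\alpha|.$$
So $|\alpha-\tilde\alpha|\le C\gamma/(p\eta^7)$. Equation (13) now gives $|\mathbb Eg-\mathbb E\tilde g|\le C\eta^{-7}$, and (10) completes the proof. ∎

*Proof of Theorem 1.* Both laws are invariant under left and right rotations of the data matrix. It is therefore enough to compare the laws of the singular values of $X$ and $\tilde X$ at $s=1$.

**Step 1: the coupling.** At $s_0=1-2\delta$, set $X=\Sigma^{1/2}Z$ and $\tilde X=\tilde\Sigma^{1/2}Z$ with the same standard Gaussian matrix $Z$. Starting from their singular values, solve equation (19) of Lemma 5 twice, with the same Brownian motions, independent of $Z$. Call the solutions $x(s)$ and $\tilde x(s)$.

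At each $s$, they have the laws of the singular values of $X$ and $\tilde X$ for that value of $s$. So Lemma 1 applies to $y_a=x_a^2/(n\gamma)$ and $\tilde y_a=\tilde x_a^2/(n\gamma)$. Put
$$v=x-\tilde x,\qquad u=y-\tilde y,\qquad N=|v|^2.$$
The Brownian terms cancel in $v$, leaving
$$\dot v_a=-\frac{(n-p)v_a}{2x_a\tilde x_a}-\frac12\sum_{b\ne a}\left\{\frac{v_a-v_b}{(x_a-x_b)(\tilde x_a-\tilde x_b)}+\frac{v_a+v_b}{(x_a+x_b)(\tilde x_a+\tilde x_b)}\right\}.$$
All denominators are positive. Consequently $\|v\|_\infty$ is nonincreasing, and
$$\dot N\le-\frac12\sum_{a\ne b}\frac{(v_a-v_b)^2}{(x_a-x_b)(\tilde x_a-\tilde x_b)}\le0.\tag{14}$$

We have $\sqrt p\,u_a=\varpi_av_a$, where $\varpi_a=\sqrt{\gamma y_a}+\sqrt{\gamma\tilde y_a}$. On the event of Lemma 1(i), $c\le\varpi_a\le C$ by (9). On that event, $N\asymp p|u|^2\le Cp^2$ and $\|u\|_1\le C\sqrt N$.

**Step 2: the initial discrepancy.** At time $s_0$, the matrix $X-\tilde X$ has rank at most $m=\lfloor p^{1-\varepsilon}\rfloor$. Work on the events of Lemma 1(i) and (ii). By interlacing, both $y_a$ and $\tilde y_a$ lie in $[y_{a+m},y_{a-m}]$, where indices out of range denote the endpoints of $I_{\eta_0}$.

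Let $\Delta$ be the half-length of this interval. Applying Lemma 1(ii) at its midpoint gives
$$cp\sqrt{\eta_0}\le2m/\eta_0+p\eta_0/\Delta^2.$$
The first term on the right is $o(p\sqrt{\eta_0})$, so $\Delta\le C\eta_0^{1/4}$. Thus, with probability tending to one, $N(s_0)\le Cp^2$ and $\|v(s)\|_\infty\le C\sqrt p\,\eta_0^{1/4}$ for all $s\ge s_0$. We work on this event.

**Step 3: good times.** With $\eta$ ranging over the values $2^j\eta_0\le c_1$, define
$$\xi(s)=\sum_\eta\eta^8\int_{I_{c_1}}|(g-\tilde g)(x+i\eta)|\,dx.$$
Lemma 1(iii) gives $\mathbb E\xi(s)\le C$. Fix $A>0$. Call $s$ *good* if $\xi(s)\le A$ and the events of Lemma 1(i) and (ii) hold at time $s$. By Fubini's theorem and Markov's inequality, the good times in $[s_0,s_0+\delta]$ have measure at least $\delta/2$ with probability at least $1-C/A-o(1)$.

**Step 4: dissipation at a good time.** Put $\eta_1=\eta_0^{1/13}$, and take any of the above values $\eta$ with $\eta\ge\eta_1$. By Step 2, $\|u\|_\infty\le\eta^3$ for large $p$. Let $K(y)=(y^2+\eta^2)^{-1}$ and $K_{ab}=K(y_a-y_b)$. Then
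$$(x_a-x_b)(\tilde x_a-\tilde x_b)\le Cp/K_{ab},\qquad K_{ab}(\varpi_a-\varpi_b)^2\le C.$$
Also $p(u_a-u_b)^2\le C(v_a-v_b)^2+2v_b^2(\varpi_a-\varpi_b)^2$. Substituting these bounds in (14) gives
$$\dot N\le-c\sum_{a,b}K_{ab}(u_a-u_b)^2+CN=-2c\sum_au_a^2\sum_bK_{ab}+2c\sum_au_a\sum_bK_{ab}u_b+CN.\tag{15}$$
By Lemma 1(ii), $\sum_bK_{ab}=\eta^{-1}\operatorname{Im}g(y_a+i\eta)\ge cp\eta^{-1/2}$.

To bound the second sum in (15), define
$$H(x)=\sum_b\int_{\tilde y_b}^{y_b}K(y-x)\,dy.$$
We have $H'(x)=-\eta^{-1}\operatorname{Im}(g-\tilde g)(x+i\eta)$ and $|H(e_++c_1)|\le C\|u\|_1$. Hence $|H|\le C\|u\|_1+A\eta^{-9}$ on $I_{c_1}$. Since $|K'|\le\eta^{-3}$,
$$\Big|H(y_a)-\sum_bK_{ab}u_b\Big|\le\eta^{-3}\|u\|_\infty\|u\|_1\le\|u\|_1.$$
Therefore (15) yields
$$\dot N\le-c\eta^{-1/2}N+CN+CA\eta^{-9}\sqrt N.$$
Choose the smallest available $\eta\ge\max(N^{-1/18},\eta_1)$, so that $\eta^{-9}\le\sqrt N$. It follows that there is $N_0(A)$ such that, for large $p$ and at every good time with $N\ge N_0(A)$,
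$$\dot N\le-cN\min(N^{1/36},\eta_1^{-1/2}).\tag{16}$$

**Step 5: tightness.** Suppose that $N(1-\delta)>N_*\ge N_0(A)$. Since $N$ is nonincreasing, (16) then holds at all good times in $[s_0,s_0+\delta]$. On the event of Step 3,
$$\frac{c\delta}2\le\int_{N_*}^{Cp^2}\frac{dN}{N\min(N^{1/36},\eta_1^{-1/2})}\le36N_*^{-1/36}+o(1).$$
This is impossible for a large constant $N_*$. So $\mathbb P\{N(1-\delta)>N_*\}\le C/A+o(1)$.

**Step 6: the remaining noise.** Given singular values $x$ at time $1-\delta$, those at time 1 are the singular values of $[\operatorname{diag}(x),0]+\sqrt\delta Z$, with a fresh standard Gaussian $Z$. Let $\mathsf K(x,\cdot)$ be their law. The Gaussian likelihood ratio between the matrices built from $\tilde x$ and $x$ has second moment $\exp(|x-\tilde x|^2/\delta)$. By Cauchy–Schwarz,
$$\mathsf K(\tilde x,\mathcal A)\le\{e^{N_*/\delta}\mathsf K(x,\mathcal A)\}^{1/2}\quad\text{whenever }|x-\tilde x|^2\le N_*.$$
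Averaging over the coupling and using Jensen's inequality gives, for every event $\mathcal A$,
$$\mathsf P_{\tilde{\boldsymbol\theta}}(\mathcal A)\le\{e^{N_*/\delta}\mathsf P_{\boldsymbol\theta}(\mathcal A)\}^{1/2}+C/A+o(1).$$
Since $A$ is arbitrary, $\mathsf P_{\tilde{\boldsymbol\theta}}$ is contiguous to $\mathsf P_{\boldsymbol\theta}$. The hypotheses are symmetric, so the reverse also holds. ∎

### A.2 Proof of Proposition 1

Let $\Delta_b=Y_b-W$, $G=(z-W)^{-1}$ and $\mathcal G=\Omega^{1/2}G\Omega^{1/2}$. Define
$$U_k(z)=\frac1{(B)_k}\sum_{b_1,\dots,b_k\text{ distinct}}\operatorname{tr}(G\Delta_{b_1}\cdots G\Delta_{b_k}).$$

**Lemma 2.** *Under (4), for $1\le k\le B$,*
$$\mathbb E|U_k(z)|^2\le2k\,\frac{B^k}{(B)_k}\left(\frac{\|\mathcal G\|_{\rm F}^2+2k\|\mathcal G\|^2}p\right)^k.$$

*Proof.* Terms with different index sets are uncorrelated. For one index set, the sum over its orderings is multilinear in the $\Delta_b$. By (4), its second moment does not decrease when the $\Delta_b$ are replaced, one at a time, by $\sqrt{B/p}\,\Omega^{1/2}Z_b\Omega^{1/2}$ with independent GOE matrices $Z_b$. Thus
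$$\mathbb E|U_k|^2\le\frac{(B/p)^k}{(B)_k}\sum_{\pi}\mathbb E\,\operatorname{tr}(\mathcal GZ_1\cdots\mathcal GZ_k)\,\overline{\operatorname{tr}(\mathcal GZ_{\pi(1)}\cdots\mathcal GZ_{\pi(k)})},$$
where $\pi$ runs over the permutations of $\{1,\dots,k\}$.

Work in a basis where $W$, and hence $\mathcal G$, is diagonal. The first trace pairs the $2k$ indices of $Z_1,\dots,Z_k$ by a fixed perfect matching $\mathfrak m_0$. Wick's formula identifies the two copies of each $Z_b$ in one of two orientations. The second trace then pairs the same indices by a matching $\mathfrak m$. Each $\mathfrak m$ arises from at most $2k$ choices of $\pi$ and orientations, because it determines the cyclic arrangement up to starting point and direction.

A cycle of length $2l$ in $\mathfrak m_0\cup\mathfrak m$ contributes $\operatorname{tr}|\mathcal G|^{2l}\le x\|\mathcal G\|^{2l}$, where $x=\|\mathcal G\|_{\rm F}^2/\|\mathcal G\|^2$. Finally,
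$$\sum_{\mathfrak m}x^{\#\text{cycles}}=x(x+2)\cdots(x+2k-2),$$
since, when indices are matched one at a time, exactly one available partner closes a cycle. These bounds prove the lemma. ∎

*Proof of Proposition 1.* Consider
$$\phi(x,u)=\frac{1-u}{x^2}+\frac{u(1+\gamma\theta)^2}{(\theta-x)^2},\qquad0<x<\theta,\quad0\le u\le\rho.$$
It is convex in $x$ and linear in $u$, and
$$\inf_x\phi(x,u)=\theta^{-2}\{(1-u)^{1/3}+u^{1/3}(1+\gamma\theta)^{2/3}\}^3.$$
By the minimax theorem and $\theta>\theta_*$, there are $0<x_0<x_1<\theta$ and $\tau\in(0,1/8)$ with $\max_u\phi(x_i,u)\le1-4\tau$ for $i=0,1$.

For a large constant $R_0$, let
$$D_0=\{|z|\le R_0,\ \operatorname{Re}z\le x_0\},\qquad D_1=\{|z|\le R_0,\ \operatorname{Re}z\ge x_1\},$$
and let $\mathcal C$ be the union of their boundaries. On $\mathcal C$,
$$\|\mathcal G\|_{\rm F}^2\le(1-4\tau)p,\qquad\|\mathcal G\|\le C.\tag{17}$$
On the vertical sides, this holds because $(1+\gamma\lambda)/(\lambda-x_i)$ decreases in $\lambda\ge\theta$. On the arcs, it holds because $R_0$ is large.

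By Runge's theorem, a fixed real polynomial $f_0$ is within $0.1$ of 0 on $D_0$ and within $0.1$ of 1 on $D_1$. With $M=\lceil3\log p\rceil$, set
$$f(z)=(2M+1)\binom{2M}M\int_0^{f_0(z)}y^M(1-y)^M\,dy.$$
The same expression with upper limit 1 equals 1. Hence $|f-\mathbf 1_{D_1}|$ and $|f'|$ are at most $CM(0.44)^M\le Cp^{-2}$ on $D_0\cup D_1$. In particular, $|\operatorname{tr}f(W)-r|\le C/p$. The degree $D$ of $f$ is $O(\log p)$, and we take $B=\lceil D/\tau\rceil$.

By Cauchy's formula and integration by parts, the part of $\operatorname{tr}f(W+\Delta)$ of degree $k\ge1$ in $\Delta$ is $(2\pi ik)^{-1}\oint_{\mathcal C}f'(z)\operatorname{tr}\{(G\Delta)^k\}\,dz$. Substitute $Y_b=W+\Delta_b$ in (3) and collect terms by degree. A symmetric multilinear form is determined by its diagonal, so
$$\widehat F-\operatorname{tr}f(W)=\sum_{k=1}^D\frac1{2\pi ik}\oint_{\mathcal C}f'(z)U_k(z)\,dz.$$
For $k\le D$, we have $B^k/(B)_k\le(1-\tau)^{-k}$. Lemma 2 and (17) give $\mathbb E|U_k|^2\le2k(1-2\tau)^k$ for large $p$. By Minkowski's inequality, the last display has $L^2$ norm $O(p^{-2})$. ∎

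### A.3 Proof of Theorem 2

**Lemma 3.** *Fix $0<\theta<\ell$ and $\varepsilon>0$. There are $\omega_0\in(0,1)$ and $C$ with the following property. For every integer $k\ge1$, there are multisets $\Lambda_0,\dots,\Lambda_k$ of a common size, at most $k^{1/\omega_0}+2$, such that $\Lambda_j$ consists of $j$ zeros and points of $[\theta,\ell]$, and*
$$\Big|\sum_{x\in\Lambda_j}\frac1{w-x}-\sum_{x\in\Lambda_0}\frac1{w-x}\Big|\le C\qquad(w\notin\mathcal R_\varepsilon).$$

*Proof.* Let $E=[\theta,\ell]$ and $\mathcal R=\mathcal R_{\varepsilon/2}$. For $f$ continuous on $\mathcal R$ and holomorphic inside, Lemma 9 gives
$$k|f(0)|\le k^{1/\omega_0}\max_E|f|+\max_{\partial\mathcal R}|f|.$$
By the Hahn–Banach and Riesz theorems, there is a measure $\mu$ on $E$, of total variation at most $k^{1/\omega_0}$, such that for all these $f$,
$$\Big|kf(0)-\int f\,d\mu\Big|\le\max_{\partial\mathcal R}|f|.\tag{18}$$
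By reflection in the real axis, we may take $\mu=\mu_+-\mu_-$ to be real. Taking $f=1$ gives $|k-\mu(E)|\le1$.

Define
$$\pi_j=j\delta_0+(1-j/k)\mu_++(j/k)\mu_-.$$
Then $\pi_j-\pi_0=(j/k)(k\delta_0-\mu)$, and the mass of $\pi_j$ is within 1 of $\mu_+(E)$. Replace the distribution function of $\pi_j$ by its integer part. Then add at most four unit masses at $\ell$ to reach total mass $\lceil\mu_+(E)\rceil+1$. This defines $\Lambda_j$.

For $f(x)=(w-x)^{-1}$ with $w\notin\mathcal R_\varepsilon$, these changes alter the integral by at most $5/\varepsilon+\ell/\varepsilon^2$. The right side of (18) is at most $2/\varepsilon$, and the claim follows. ∎

*Proof of Theorem 2.* (i) Form sample covariance matrices $S_b$ from $B$ disjoint groups of size $\lfloor n/B\rfloor$. Put $n'=B\lfloor n/B\rfloor\sim n$ and $Y_b=\sqrt{n'/p}\,(S_b-I)$. Their mean is $\sqrt{n'/n}\,W$. Condition (4) holds for this mean, with equality when $\gamma$ is replaced by $\sqrt{p/n'}$. By continuity of $\theta_*$, Proposition 1 applies with a slightly smaller $\theta$ and a slightly larger $\gamma$.

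(ii) Choose $\ell\in(\theta,L]$ and $u\in(0,\rho)$ such that
$$(1-u)^{1/3}+u^{1/3}(1+\gamma\ell)^{2/3}>\ell^{2/3}.$$
The function $(1-u)|w|^{-2}+u(1+\gamma\ell)^2|w-\ell|^{-2}$ then has minimum greater than 1 on $[0,\ell]$. It is therefore at least $1+2\varepsilon$ on $\mathcal R_\varepsilon$ for some $\varepsilon\in(0,1/4]$.

Apply Lemma 3 with $k=\lfloor p^{\omega_0/2}\rfloor$, so that the multisets have size at most $\sqrt p+2$. Let $\boldsymbol\theta^{(j)}$ consist of $\lfloor up\rfloor$ copies of $\ell$, the elements of $\Lambda_j$, and zeros. The corresponding matrices belong to the parameter class and have ranks $r^{(j)}=r^{(0)}-j$. For every sequence $j=j_p\le k$, the pair $\boldsymbol\theta^{(0)},\boldsymbol\theta^{(j)}$ satisfies the hypotheses of Theorem 1.

Let $\omega=\omega_0/4$. Given an estimator, put $\mathcal A_j=\{|\hat r-r^{(j)}|\le p^\omega\}$. Each outcome belongs to at most $2p^\omega+1$ of these events. So for some $j_p$,
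$$\mathsf P_{\boldsymbol\theta^{(0)}}(\mathcal A_{j_p})\le\frac{2p^\omega+1}{k+1}\to0.$$
By contiguity, $\mathsf P_{\boldsymbol\theta^{(j_p)}}(\mathcal A_{j_p})\to0$. This probability is an average over $O$, so some deterministic $O$ gives a value no larger. ∎

### A.4 Proof of Theorem 3

**Lemma 4.** *Let $Z_t$ be centred, jointly Gaussian $p\times q$ matrices with joint covariance at most $I\otimes(\sigma^2I+\kappa\,\Xi\otimes W)$, where $\Xi,W\succeq0$ and $\operatorname{tr}\Xi\le1$. Let $\widehat W$ be given by (6) with $|\mathcal T|=n$, and suppose that $\mathbb E\widehat W=W$.*

*(i) With $\Omega_0=\sigma^2\sqrt q\,I+\kappa\|\Xi\|_{\rm F}W$, every symmetric $A$ satisfies*
$$\operatorname{Var}\operatorname{tr}(A\widehat W)\le\frac2{(1+h)n}\operatorname{tr}(A\Omega_0A\Omega_0).$$

*(ii) Suppose that $p\to\infty$, $p\|\Xi\|=o(n)$ and $p=o(nq)$. For an absolute constant $C_0$, with probability tending to one,*
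$$\pm(\widehat W-W)\preceq W/2+C_0\sigma^2\sqrt{pq/n}\,I.$$

*Proof.* Up to a constant, $\operatorname{tr}(A\widehat W)$ is a quadratic form in the data with matrix $\mathbf A=Q\otimes I_q\otimes A$. Here $Q$ is symmetric, $\|Q\|\le1/n$ and $\|Q\|_{\rm F}^2=1/\{(1+h)n\}$. For data covariance $\mathbf C$, the variance is $2\operatorname{tr}(\mathbf{ACAC})$, which is increasing in $\mathbf C\succeq0$. So the variance is at most
$$2\|Q\|_{\rm F}^2\big\{\sigma^4q\operatorname{tr}A^2+2\sigma^2\kappa\operatorname{tr}\Xi\,\operatorname{tr}(A^2W)+\kappa^2\|\Xi\|_{\rm F}^2\operatorname{tr}(AWAW)\big\}.$$
Since $\operatorname{tr}\Xi\le\sqrt q\,\|\Xi\|_{\rm F}$, part (i) follows.

For (ii), let $D$ be the matrix on the right side. For fixed $x$, the vectors $Z_t^\top x$ have joint covariance at most $I\otimes C_x$, where $C_x=\sigma^2|x|^2I_q+\kappa(x^\top Wx)\Xi$. Bernstein's inequality for Gaussian quadratic forms gives
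$$|x^\top(\widehat W-W)x|\le C\big\{\sqrt{p/n}\,\|C_x\|_{\rm F}+(p/n)\|C_x\|\big\}$$
with probability at least $1-2e^{-3p}$, where $C$ is absolute. As $\|\Xi\|_{\rm F}^2\le\|\Xi\|$, this bound is eventually at most $x^\top Dx/2$ if $C_0$ is large. A union bound over a $1/4$-net of size $9^p$, in the norm defined by $D$, completes the proof. ∎

*Proof of Theorem 3(i).* Write $p=d_k$. Choose $\varepsilon>0$ and $\theta_2$ such that
$$\theta_*(\rho,\varepsilon)<\theta_2<\theta_1:=(1-3\varepsilon)\theta.$$
Put $a_0=2C_0/\sqrt\varepsilon$. Choose $L_0$ so large that $\theta_1/\{1+2(a_0+\theta_1)/L_0\}\ge\theta_2$. Take $f$ and $B$ from Proposition 1 with parameters $(\rho,\varepsilon,\theta_2,2L_0)$.

The joint law of the segments is within $(B+1)\beta(\lceil\sqrt T\rceil)=o(1)$ of the product law in total variation. We may therefore treat them as independent.

For $j\in\mathcal S$, let $P_j$ project on the range of $W_j$, and let $\widehat W_j$ be the matrix computed in step (I). Lemma 4(ii) applies, since $\|\Xi_j\|\ge d_j/d$. With probability tending to one, it gives
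$$W_j/2\preceq\widehat W_j+bI\preceq3W_j/2+2bI,\qquad b=O(\sigma^2\sqrt{d/T}).$$
If $\widehat U$ contains the leading $r_j$ eigenvectors, then $\widehat W_j+bI\succeq\lambda^+_{\min}(W_j)\widehat U\widehat U^\top/2$. Compressing by $I-P_j$ yields
$$\|(I-V_jV_j^\top)P_j\|^2\le\|(I-P_j)\widehat U\|^2\le4b/\lambda^+_{\min}(W_j)\to0.$$

Condition on such a first segment. Let $M_t=\operatorname{mat}_k(\mathcal M_t)$, and let $W'$ be the mean of (6) for $Z_t$. By Cauchy–Schwarz and Assumption III,
$$|x^\top(W_k-W')x|\le\max_t\mathbb E|(I-VV^\top)M_t^\top x|^2\le o(1)\,\kappa\,x^\top W_kx.$$
Thus $W'$ is semipositive definite of rank $r_k$. The common mean $W^\circ$ of the $Y_b$ has its nonzero eigenvalues at least $\theta_1$.

Apply Lemma 4 with $W'$, $2\kappa$ and $V^\top\Xi_kV$. Part (i) gives (4) for $W^\circ$, with $\gamma=O(\|\Xi_k\|_{\rm F}\sqrt{p/T})\le\varepsilon$ eventually. Part (ii) gives, with probability tending to one,
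$$I+\frac{W^\circ}{2L_0}\preceq R\preceq\Big(1+\frac{2a_0}{L_0}\Big)I+\frac{2W^\circ}{L_0}.$$

Condition also on such a $Y_0$. The matrix $W=R^{-1/2}W^\circ R^{-1/2}$ has rank $r_k$. Its nonzero eigenvalues are those of $(W^\circ)^{1/2}R^{-1}(W^\circ)^{1/2}$, so they lie in $[\theta_2,2L_0]$. Moreover, $R^{-1/2}(I+\varepsilon W^\circ)R^{-1/2}\preceq I+\varepsilon W$, so (4) holds for the rescaled matrices. Proposition 1 and Remark 1 complete the proof. ∎

*Proof of Theorem 3(ii).* Choose a small $\varepsilon>0$ with $\theta/(1-2\varepsilon)<\theta_*(\rho-\varepsilon,0)$, and put $p=d_k-\lfloor\varepsilon d_k\rfloor$. Take the vectors $\boldsymbol\theta^{(j)}\in\mathbb R^p$ from the proof of Theorem 2(ii), with parameters $\rho-\varepsilon$, $\theta/(1-2\varepsilon)$ and $\gamma=0$. Write $\Theta=O\operatorname{diag}(\boldsymbol\theta^{(j)})O^\top$.

Let $V$ be a Kronecker product of fixed $d_i\times q_i$ coordinate embeddings, $i\ne k$. Set
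$$\operatorname{mat}_k(\mathcal M_t)=\sigma\operatorname{diag}(a\Theta,\,bI_{d_k-p})^{1/2}F_tV^\top.$$
The entries of the $d_k\times q$ matrix $F_t$ are independent copies of a scalar process, which is specified below together with $a$. The number $b\ge a\|\Theta\|$ is common to all hypotheses and is large enough for Assumption IV. Only the first $p$ rows of $\operatorname{mat}_k(\mathcal X_t)V$ will depend on $\Theta$. All other entries carry independent $N(0,\sigma^2)$ noise and are ancillary.

In both constructions below, the signal covariance is a Kronecker product over time and the modes. Assumption III holds with $\kappa=8$, $\|\Xi_k\|=1/q$, and $\|\Xi_i\|=O\{q_i/(d_kq)\}$ for $i\in\mathcal S$. The signal is finitely dependent, and $r_k\le\rho d_k$.

For $h=0$, use standard white factors, spherical noise and $a=\sqrt{p/(qT)}$. The leading block of $W_k$ is $\sqrt{p/d_k}\,\lambda_{\rm c}\Theta$, so the models are admissible. The informative data, divided by $\sigma$, have law $\mathsf P_{\boldsymbol\theta^{(j)}}$ with $n=qT$. The proof of Theorem 2(ii) applies directly.

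For $h=1$, fix an integer $m\ge1/\varepsilon$. Let $S_m$ be the adjacency matrix of the path on $m$ vertices. Its eigenvalues $s_1,\dots,s_m$ satisfy $|s_l|\le2$ and $\sum_ls_l^2=2(m-1)$. Let the scalar process consist of independent blocks of length $m$, each with covariance $2I+S_m$. Put
$$\nu=q\lceil T/m\rceil,\qquad a=\sqrt{\frac p{2\nu(m-1)}}.$$
Give the informative noise columns covariance $\sigma^2(I-2a\Theta)$, which lies between 0 and $\sigma^2I$ for large $p$. The leading block of $W_k$ is
$$\sigma^2q(1-1/m)a\Theta=(1+o(1))\sqrt{(1-1/m)\,p/d_k}\;\lambda_{\rm c}\Theta,$$
so these models are also admissible.

Reveal the whole of the last block and diagonalize $S_m$. After division by $\sigma$, the informative data become $m$ independent samples of size $\nu$ from $N(0,\Sigma_l)$, where $\Sigma_l=I+as_l\Theta$. Their sample covariance matrices $\widehat\Sigma_l$ are sufficient.

By Lemma 8, $\sqrt\nu(\widehat\Sigma_l-\Sigma_l)$ is within $o(1)$ in total variation of $\Sigma_l^{1/2}Z_l\Sigma_l^{1/2}$, with independent GOE matrices $Z_l$. The Kullback–Leibler divergence between the latter matrix and $Z_l$ is $O(p^2a^2)=O(p^3/\nu)=o(1)$. So, uniformly in $\Theta$, the experiment is within $o(1)$ of observing
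$$\sqrt\nu\,as_l\Theta+Z_l,\qquad l=1,\dots,m.$$
This Gaussian experiment has a sufficient statistic distributed as $\sqrt p\,\Theta+Z$, with $Z$ a GOE matrix.

By the same argument, $\sqrt p\,\Theta+Z$ is within $o(1)$ of $\sqrt n(\widehat\Sigma-I)$ for a sample of size $n=p^4$ from $N(0,I+\gamma_n\Theta)$. Our data are therefore, up to $o(1)$ in total variation, the image of $\mathsf P_{\boldsymbol\theta^{(j)}}$ under a Markov kernel that does not depend on $j$. Contiguity is preserved by such kernels and errors. The last paragraph of the proof of Theorem 2(ii) now gives the result, after a slight decrease of $\omega$. ∎

## Appendix B: Technical Lemmas

**Lemma 5** (Bru, 1991). *Let $n\ge p+1$. Start a real $p\times n$ matrix Brownian motion at a matrix with distinct positive singular values. Its singular values remain distinct and positive and satisfy*
$$dx_a=d\beta_a+\bigg\{\frac{n-p}{2x_a}+\frac12\sum_{b\ne a}\Big(\frac1{x_a-x_b}+\frac1{x_a+x_b}\Big)\bigg\}ds,\tag{19}$$
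*with independent standard Brownian motions $\beta_a$.*

The drift is locally Lipschitz on the set of distinct positive values. The solution is therefore pathwise unique, and hence strong.

**Lemma 6** (Slepian's and Gordon's inequalities; see Gordon, 1985). *Let $Z\in\mathbb R^{p\times n}$, $\mathbf g\in\mathbb R^p$ and $\mathbf h\in\mathbb R^n$ have independent standard Gaussian entries. For compact $\mathcal Y\subset\mathbb R^p$ and real $b$,*
$$\mathbb P\Big(\max_{\mathcal Y}|Z^\top y|>b\Big)\le2\,\mathbb P\Big(\max_{\mathcal Y}(\mathbf g^\top y+|y||\mathbf h|)\ge b\Big),$$
$$\mathbb P\Big(\min_{\mathcal Y}|Z^\top y|<b\Big)\le2\,\mathbb P\Big(\min_{\mathcal Y}(\mathbf g^\top y+|y||\mathbf h|)\le b\Big).$$

**Lemma 7** (Maassen, 1992). *Let $\mu$ be a probability measure on $\mathbb R$ with mean $a$ and finite variance, and let $m(z)=\int(x-z)^{-1}\mu(dx)$. For $\operatorname{Im}z>0$,*
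$$-1/m(z)=z-a+\int(x-z)^{-1}\nu(dx),$$
*where $\nu$ is a positive measure whose total mass is the variance of $\mu$.*

**Lemma 8** (Jiang and Li, 2015; Bubeck, Ding, Eldan and Rácz, 2016). *Let $\widehat\Sigma$ be the uncentred sample covariance matrix of $\nu$ independent $N(0,I_p)$ vectors. If $p^3/\nu\to0$, the total variation distance between $\sqrt\nu(\widehat\Sigma-I)$ and a GOE matrix tends to zero.*

**Lemma 9** (Two-constants theorem; see Ransford, 1995). *Let $\mathcal R$ be a closed rectangle whose interior contains 0 and a nondegenerate closed segment $E$ with $0\notin E$. There is $\omega_0\in(0,1)$ such that*
$$|f(0)|\le\Big(\max_E|f|\Big)^{\omega_0}\Big(\max_{\partial\mathcal R}|f|\Big)^{1-\omega_0}$$
*for every $f$ continuous on $\mathcal R$ and holomorphic in its interior.*
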